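\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\os}{\overline{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{On the minimal teaching sets of\\ polynomial threshold functions on a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear threshold functions on a rectangular grid, the average cardinality of the minimal teaching sets is known to tend to $7/2$. We find this limit for threshold functions of every degree $k\ge2$: it equals $k(k+3)$. More generally, on grids of any dimension $d\ge 2$, the limit equals $2(\dim V-1)$ for every finite-dimensional space $V$ that is spanned by integer polynomials and strictly contains the affine functions. The error terms save a power of the shortest side of the grid. In the linear case we sharpen the known error term and express its optimal exponent through the zeros of the zeta function.

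As a corollary, we count the faces of some special arrangements of hyperplanes.
\end{abstract}

\section{Introduction}

Let $V$ be a finite-dimensional space of real polynomials in $d$ variables that contains the affine functions. A function $g:X\to\{0,1\}$ on a finite set $X\subset\ZZ^d$ is called \emph{$V$-threshold} iff for some $f\in V$ the zeros of $g$ are exactly the points with $f(x)\le0$. If $V$ consists of all polynomials of degree at most $k$, we speak of threshold functions \emph{of degree $k$}.

A set $T\subseteq X$ is \emph{teaching} for $g$ iff no other $V$-threshold function agrees with $g$ on $T$. Every $g$ has a unique inclusion-minimal teaching set $T(g)$. Let $\os_k(m,n)$ be the average of $|T(g)|$ over the threshold functions of degree $k$ on the $m\times n$ grid, $m\le n$. Alekseyev, Basova, and Zolotykh~\cite{ABZ} found an exact formula for $\os_1(m,n)$ and deduced that $\os_1(m,n)=\frac72+O(1/m)$. Here we extend their asymptotic formula to all degrees and sharpen it in degree one:
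\begin{align*}
\os_k(m,n)&=k(k+3)+O(m^{-\theta_k+\eps})\qquad(k\ge2),\\
\os_1(m,n)&=\tfrac72+O\bigl(m^{-1}e^{-c\sqrt{\log m}}\bigr),
\end{align*}
where $\theta_2=\frac23$, $\theta_3=\frac9{10}$, $\theta_k=1$ for $k\ge4$, and $c>0$ (Theorems~\ref{th:plane} and~\ref{th:linear}). Our main result, Theorem~\ref{th:main}, covers every dimension $d\ge2$ and every space $V$ that has a basis of integer polynomials and contains a nonlinear polynomial. The average then tends to $2(\dim V-1)$, and the number of functions is asymptotically the same as for points in general position. In the plane, lines are thus the only exception among such spaces: for them this formula would give $4$. In the nonlinear case we give no exact formula and do not claim that the exponents are optimal.

We remark that points in general position were treated by Cover~\cite{Cover}. The upper bound $2(\dim V-1)$ follows from~\cite{FTT}; see Anthony~\cite{Anthony} for bounds of this kind for linear and polynomial threshold functions on the Boolean cube. For the matching lower bound we show that almost every hypersurface through $\dim V-1$ grid points contains no further grid point. Counting threshold functions by means of such a statement is an idea of Zuev~\cite{Zuev}, who used a theorem of Odlyzko~\cite{Odlyzko}. Xie~\cite{Xie} recently applied it to teaching sets on the Boolean cube of growing dimension. For circles and a square grid, the statement we need is known, with a better error term, from the work of Huxley and Konyagin~\cite{HK} and of Ghosal, Goenka, and Keevash~\cite[Theorem~1.3]{GGK}. We know of no earlier proof for conics or curves of higher degree, and the bound for spheres in~\cite[Theorem~1.5]{GGK} is not strong enough to imply it.

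\section{Preliminary definitions and results}

Let $d\ge2$, $E_n=\{0,1,\dots,n-1\}$, and
$$
G=E_{n_1}\times\dots\times E_{n_d},\qquad m=\min_i n_i,\qquad N=|G|.
$$
We assume that $V$ has a basis $v_1,\dots,v_D\in\ZZ[x_1,\dots,x_d]$ that begins with $1,x_1,\dots,x_d$. We put
$$
r=D-1,\qquad v(x)=(v_1(x),\dots,v_D(x)).
$$
A family of points is called \emph{independent} iff their images under $v$ are linearly independent, and its \emph{rank} is the rank of these images. A \emph{circuit} is a minimal dependent family. Any two distinct points are independent.

For $X\subseteq G$, denote by $t_V(X)$ the number of $V$-threshold functions on $X$ and by $\os_V(X)$ the average of $|T(g)|$ over them. Asymptotic formulae refer to $m\to\infty$ and are uniform in the other sides of the grid. The notation $A\ll B$ means $A=O(B)$. The number $\eps>0$ is arbitrarily small and may change from line to line. Implied constants may depend on $\eps$ and on the fixed polynomials involved.

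The hyperplanes $H_x=\{f\in V: f(x)=0\}$, $x\in X$, are distinct. They partition $V$ into relatively open cones, and the cones of full dimension are called \emph{regions}. For $0\le j\le r$, let $\phi_j(X)$ be the number of cones of dimension $j+1$.

\begin{lemma}[cf.~\cite{ABZ,Anthony}]\label{lem:facets}
The minimal teaching set of a $V$-threshold function is unique, and
$$
t_V(X)=\phi_r(X),\qquad \os_V(X)=2\phi_{r-1}(X)/\phi_r(X).
$$
\end{lemma}

\begin{proof}
After subtracting a small constant, a polynomial defining $g$ has no zeros in $X$. Hence the functions correspond bijectively to the regions. Crossing a facet that lies in $H_x$ changes the function at $x$ only, so $x$ belongs to every teaching set. These points form a teaching set, since a region is determined by its facet inequalities. Finally, every cone of dimension $r$ is a facet of two regions.
\end{proof}

A \emph{flat} of an arrangement is the intersection of a (possibly empty) family of its hyperplanes.

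\begin{lemma}[\cite{Cover,Zaslavsky}]\label{lem:regions}
An arrangement of $h\ge1$ hyperplanes through the origin of $\mathbb{R}^{j+1}$ has at most $2\sum_{i=0}^j\binom{h-1}{i}$ regions. It has at least twice as many regions as one-dimensional flats.
\end{lemma}

The second assertion follows from Zaslavsky's formula $\sum_\Pi|\mu(\Pi)|$ for the number of regions. The M\"obius values $\mu(\Pi)$ of the flats are nonzero integers of sign $(-1)^{\operatorname{codim}\Pi}$ with sum zero, so the flats of odd dimension contribute exactly one half of the total.

We use the Schwartz--Zippel and B\'ezout bounds in the following form.

\begin{lemma}\label{lem:zeros}
\textup{(a)} A nonzero polynomial of degree $e$ vanishes on at most a fraction $e/m$ of a grid whose sides are at least $m$.

\textup{(b)} A system of $j$ polynomial equations of degree at most $e$ in $j$ unknowns has at most $e^j$ solutions with nonzero Jacobian determinant.
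\end{lemma}

Two further results are needed only in Section~\ref{sec:plane}. Denote
$$
F_q=F_q(m,n)=\sum_{\substack{|i|<m,\ |j|<n\\ \gcd(i,j)=q}}(m-|i|)(n-|j|).
$$

\begin{theorem}[\cite{ABZ}]\label{th:ABZ}
For $m,n\ge2$, we have $\os_1(m,n)=(4F_1-2F_2)/(F_1+2)$.
\end{theorem}

\begin{theorem}[Vinogradov's mean value theorem \cite{BDG,Wooley}]\label{th:VMVT}
Let $k\ge2$ be fixed and let $\Gamma(\alpha)=\sum_{x\in E_m}\exp\bigl(2\pi\mathrm{i}(\alpha_1x+\dots+\alpha_kx^k)\bigr)$. For $0<s\le k(k+1)$,
$$
\int_{[0,1]^k}|\Gamma(\alpha)|^s\,d\alpha\ll m^{s/2+\eps}.
$$
\end{theorem}

\section{Cardinality of minimal teaching sets}

Throughout this section $V$ contains a nonlinear polynomial, that is, $D\ge d+2$.

\begin{theorem}\label{th:main}
Let $d\ge2$, $D\ge d+2$, and $\theta=1-(d+1)/D$. Fix $\delta>0$. For $X=G$, and more generally for every $X\subseteq G$ with $|X|\ge\delta N$,
$$
\os_V(X)=2r+O(m^{-\theta+\eps}),\qquad
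t_V(X)=\frac{2|X|^r}{r!}\bigl(1+O(m^{-\theta+\eps})\bigr).
$$
\end{theorem}

An independent $r$-element set $B\subset G$ lies on a unique hypersurface $f=0$ with $0\ne f\in V$. We call $B$ \emph{simple} iff this hypersurface contains no other point of $G$. Let $\eta N^r$ be the number of $r$-subsets of $G$, dependent ones included, that are not simple.

\begin{lemma}\label{lem:faces}
For $X\subseteq G$ with $|X|>r$ and for $0\le j\le r$,
$$
\phi_j(X)=\frac{2|X|^r}{j!\,(r-j)!}+O(\eta N^r+N^{r-1}).
$$
\end{lemma}

\begin{proof}
The cones of dimension $j+1$ are the regions of the arrangements induced on the flats of dimension $j+1$. There are at most $\binom{|X|}{r-j}$ such flats, so Lemma~\ref{lem:regions} gives the upper bound.

Write $H_A=\bigcap_{x\in A}H_x$. If $B\subset X$ is simple, $A\subseteq B$, and $|A|=r-j$, then $H_A$ is a flat of dimension $j+1$ containing the one-dimensional flat $H_B$. Since $B$ is simple, $A=\{x\in X:H_A\subseteq H_x\}$, and likewise for $B$. Different pairs $(A,B)$ therefore give different pairs of flats, and Lemma~\ref{lem:regions} yields
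$\phi_j(X)\ge2\binom rj\bigl(\binom{|X|}{r}-\eta N^r\bigr)$.
\end{proof}

It remains to bound $\eta$. If a hypersurface contains $r+1$ grid points, their images under $v$ satisfy a linear relation. Its coefficients turn out to be greatest common divisors of certain minors, and these usually take few values. Once the coefficients are fixed, the relation imposes $r$ equations on the points, while the extra point has only $d<r$ coordinates.

\subsection{Points in general position}

Here points lie in $\CC^d$ and $V$ is replaced by its complex span. For a tuple $P=(p_1,\dots,p_j)$, let
$$
K(P)=\{f\in V:\nabla f(p_i)=0\text{ for all }i\},\qquad
K_0(P)=\{f\in K(P):f(p_i)=0\text{ for all }i\}.
$$

\begin{lemma}\label{lem:double}
For all $P$ in a nonempty Zariski open subset of $(\CC^d)^j$, where $j\ge2$,
$$
\dim K(P)\le\max(1,D-d-j+1),\qquad \dim K_0(P)\le\max(0,D-d-j-1).
$$
\end{lemma}

\begin{proof}
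Each inequality is an open condition, so one example for each suffices. Since $V$ contains the affine functions, a single point gives $\dim K=D-d$ and $\dim K_0=D-d-1$. A suitable new point lowers $\dim K$ as long as $K$ contains a nonconstant polynomial, and lowers $\dim K_0$ as long as $K_0\ne0$.

It remains to check that the second point can lower $\dim K_0$ by two if $\dim K_0\ge2$. Take linearly independent $f,h\in K_0$. At some point, $h\ne0$ and $\nabla(f/h)\ne0$. At this point the vectors $(f,\nabla f)$ and $(h,\nabla h)$ are linearly independent, as required.
\end{proof}

The circuits $(p_1,\dots,p_s)$ form a locally closed set $\mathcal C_s\subset(\CC^d)^s$. We call an irreducible component of $\mathcal C_s$ \emph{dominant} iff its projection to the first $s-1$ points has dense image. The next lemma is a form of the classical trisecant lemma (cf.~\cite{CC}), with the usual tangent space proof.

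\begin{lemma}\label{lem:trisecant}
If $3\le s\le D$ and $Y$ is a dominant component of $\mathcal C_s$, then $s\ge D-d+1$ and $\operatorname{codim}Y\ge D-s+1$.
\end{lemma}

\begin{proof}
Dominance gives $\gamma:=\operatorname{codim}Y\le d$. It also lets us choose a smooth point $P\in Y$ whose first $s-1$ entries satisfy Lemma~\ref{lem:double}. On $Y$ we have $\sum_ic_iv(p_i)=0$, where $c_s=1$ and the $c_i$ are regular functions without zeros.

The polynomials $f\in V$ that vanish at the entries of $P$ form a space $I$ of dimension $D-s+1$. For $f\in I$, differentiate the identity $\sum_ic_if(p_i)=0$ along $Y$ at $P$. This shows that the covector $(c_i\nabla f(p_i))_{i\le s}$ annihilates the tangent space of $Y$. We obtain a linear map from $I$ to a space of dimension $\gamma$, with kernel $K_0(P)$. Hence
$$
D-s+1\le\gamma+\max(0,D-d-s).
$$
For $s\le D-d$ this would give $\gamma\ge d+1$. So $s\ge D-d+1$ and $\gamma\ge D-s+1$.
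\end{proof}

Let $W_1,\dots,W_D$ be the maximal minors of the $r\times D$ matrix with rows $v(p_1),\dots,v(p_r)$. They are integer polynomials in $dr$ variables.

\begin{corollary}\label{cor:coprime}
The polynomials $W_1,\dots,W_D$ have no common nonconstant factor.
\end{corollary}

\begin{proof}
Their common zeros are the tuples that contain a circuit. So it suffices to show that every component of $\mathcal C_s$, $2\le s\le r$, has codimension at least $2$. The set $\mathcal C_2$ is the diagonal, of codimension $d\ge2$. For $s\ge3$, Lemma~\ref{lem:trisecant} covers the dominant components. Any other component projects into a proper subvariety of $(\CC^d)^{s-1}$. Its fibres lie in proper subvarieties of $\CC^d$, because $v(\CC^d)$ spans $\CC^D$.
\end{proof}

\begin{corollary}\label{cor:general}
Outside the zero set of some nonzero polynomial on $(\CC^d)^r$, the set $B=\{p_1,\dots,p_r\}$ has the following properties:
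\begin{enumerate}
\item[\textup{(i)}] it consists of $r$ independent points;
\item[\textup{(ii)}] every circuit formed by a subset of $B$ and a point outside $B$ has at least $D-d+1$ elements;
\item[\textup{(iii)}] for any $D-d$ points of $B$, the space $K$ consists of the constants;
\item[\textup{(iv)}] if $d=2$ and $V$ consists of all polynomials of degree at most $k$, then no nonzero polynomial of degree at most $k-1$ vanishes at $D-2$ points of $B$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each property holds on a nonempty Zariski open set. For (i) this is clear. For (ii), a circuit of distinct points has $s\ge3$ elements, and $\mathcal C_s$ has no dominant component when $3\le s\le D-d$. For (iii) we use Lemma~\ref{lem:double}, and for (iv) the inequality $D-2\ge\binom{k+1}2$.
\end{proof}

Sets with these properties will be called \emph{general}.

\subsection{Common divisors of polynomial values}

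The next lemma is a variant of the sieve of Ekedahl~\cite{Ekedahl}. The induction in its second step follows Poonen~\cite[Lemma~5.1]{Poonen}; see also~\cite{Bhargava,BHB}. We need to control the number of values of the greatest common divisor, uniformly in the shape of the grid.

\begin{lemma}\label{lem:sieve}
Let $W_1,\dots,W_D\in\ZZ[z_1,\dots,z_L]$ be any polynomials, not all zero, without a common nonconstant factor, and let $w(z)=\gcd(W_1(z),\dots,W_D(z))$. Let $z$ be uniformly distributed in $E_{n_1}\times\dots\times E_{n_L}$, where all $n_i\ge m$. For $1\le M\le m$, there is a set $S$ of positive integers such that
$$
|S|\ll Mm^\eps,\qquad \Pr\bigl(w(z)\notin S\bigr)\ll m^\eps/M.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: small divisors.} Fix a nonzero $R\in\ZZ[z]$. For an integer $U\ge1$, let $\tau_U(z)$ be the number of positive divisors $u\le U$ of $R(z)$ if $R(z)\ne0$, and let $\tau_U(z)=0$ otherwise. We claim that on any grid its mean satisfies
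\begin{equation}\label{eq:tau}
\EE\,\tau_U\ll U^\eps.
\end{equation}
Fix the variables with $n_i\le U$. We may assume that $R$ remains a nonzero polynomial in the others. For $u\le U\le n$, every residue class modulo $u$ occupies a fraction between $1/(2u)$ and $2/u$ of $E_n$. Hence $\Pr(u\mid R)\le4^L\Pr'(u\mid R)$, where under $\Pr'$ the remaining variables are uniform in $E_U$. Now $\Pr'(R=0)\ll1/U$ by Lemma~\ref{lem:zeros}(a). Every nonzero value of $R$ on the smaller grid is $O(U^{\deg R})$, and so has $O(U^\eps)$ divisors. Summation over $u\le U$ gives \eqref{eq:tau}.

\emph{Step 2: large primes.} We show by induction on $L$, for any finite number of polynomials, that
\begin{equation}\label{eq:primes}
\Pr\bigl(\text{some prime }\ell>m\text{ divides }w(z)\bigr)\ll m^{-1+\eps}.
\end{equation}
This event includes $w(z)=0$. The case $L=0$ is trivial. Let $n_L$ be the longest side and write $z=(z',z_L)$. The coefficients of all the $W_j$, viewed as polynomials in $z_L$, have no common nonconstant factor. By induction, we may discard those $z'$ for which a prime $\ell>m$ divides all these coefficients. By Gauss's lemma the $W_j$ are coprime in $\mathbb{Q}(z')[z_L]$, so the ideal they generate in $\ZZ[z]$ contains a nonzero polynomial $R(z')$. We also discard its zeros, which have probability $O(1/m)$.

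For each remaining $z'$, a prime $\ell>m$ can divide $w(z)$ only if $\ell\mid R(z')$ and $z_L$ lies in one of $O(1)$ classes modulo $\ell$. The latter has probability $O(1/\ell+1/n_L)$. Since $R(z')$ has $O(\log n_L)$ prime factors, the terms $1/n_L$ contribute $O(m^{-1}\log m)$. By \eqref{eq:tau}, the terms $1/\ell$ contribute on average at most
$$
\sum_{i\ge0}(2^im)^{-1}\,\EE\,\tau_{2^{i+1}m}\ll m^{-1+\eps}.
$$

\emph{Step 3: the set $S$.} Suppose that $W_1\ne0$ and let $e=\deg W_1$. If $e=0$, we take for $S$ the divisors of $W_1$. Otherwise choose a vector $\xi$ of positive integers at which the top homogeneous part of $W_1$ takes a value $a\ne0$. We may assume $m>|a|$. Put $C=\binom{e+1}2+1$, and let $S$ consist of the positive integers $u\le m^C$ whose radical (the product of the distinct prime factors) is at most $M$. The number of $u\le m^C$ with a given radical $b$ is at most
$$
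\sum_{\operatorname{rad}u=b}(m^C/u)^\eps=m^{C\eps}\prod_{\ell\mid b}(\ell^\eps-1)^{-1}\ll m^{C\eps}.
$$
This proves the bound on $|S|$.

Call $u$ \emph{critical} iff either $u$ is squarefree and $M<u\le m^2$, or $m^C<u\le m^{C+1}$. If $w(z)\notin S$ and no prime $\ell>m$ divides $w(z)$, then multiplying its prime factors one at a time produces a critical divisor. By \eqref{eq:primes}, it remains to bound the probability of such a divisor.

For any $y\in\ZZ^L$ and any critical $u$, we have
\begin{equation}\label{eq:line}
\bigl|\{\lambda\in E_m:\ u\mid W_1(y-\lambda\xi)\}\bigr|\ll m^{1+\eps}/M.
\end{equation}
Indeed, $W_1(y-\lambda\xi)$ has degree $e$ in $\lambda$ and leading coefficient $\pm a$. For $u$ of the first kind, it has at most $|a|e^{\omega(u)}\ll m^\eps$ roots modulo $u$, where $\omega(u)$ is the number of prime factors of $u$. Each root accounts for at most $2m/M$ values of $\lambda$. For $u$ of the second kind, there are at most $e$ values of $\lambda$. Otherwise Lagrange interpolation at $e+1$ of them would show that $u$ divides $a\prod_{i<j}(\lambda_j-\lambda_i)$, a nonzero integer of absolute value less than $m^C$.

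Eliminate a variable as in Step~2, but in rational coordinates whose last basis vector is $\xi$, and clear denominators. This gives a nonzero $R$ in the ideal $(W_1,\dots,W_D)$ of $\ZZ[z]$ with $R(z-\lambda\xi)=R(z)$. Choose $y$ uniformly in the grid with sides $(1+\xi_i)n_i$ and, independently, $\lambda$ uniformly in $E_m$. Then $y-\lambda\xi$ equals any given point of the original grid with probability $\prod_i((1+\xi_i)n_i)^{-1}$, a constant multiple of its original probability. Every divisor of $w(y-\lambda\xi)$ divides both $R(y)$ and $W_1(y-\lambda\xi)$. By \eqref{eq:line} and \eqref{eq:tau}, the probability of a critical divisor is therefore
$$
\ll\Pr\bigl(R(y)=0\bigr)+\frac{m^\eps}{M}\,\EE\,\tau_{m^{C+1}}(y)\ll\frac{m^{2\eps}}M,
$$
which completes the proof.
\end{proof}

\subsection{The number of simple sets}

For nonzero integers $c_1,\dots,c_s$, consider the solutions $(p_1,\dots,p_s)\in G^s$ of
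\begin{equation}\label{eq:relation}
c_1v(p_1)+\dots+c_sv(p_s)=0
\end{equation}
in which $p_1,\dots,p_{s-1}$ are distinct elements of some general set. Denote by $J_s$ the maximum number of such solutions over all choices of the $c_i$.

\begin{lemma}\label{lem:eta}
For $1\le M\le m$,
$$
\eta\ll m^\eps\Biggl(\frac1M+\sum_{s=D-d+1}^{D}M^{s-1}\frac{J_s}{N^{s-1}}\Biggr).
$$
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:coprime}, Lemma~\ref{lem:sieve} applies to the minors $W_j$ on the grid $G^r$. Their greatest common divisor $w(B)$ does not depend on the order of the points of $B$. Call an $r$-set $B\subset G$ \emph{good} iff it is general and $w(B)\in S$, and \emph{bad} otherwise. By Lemma~\ref{lem:sieve}, Corollary~\ref{cor:general}, and Lemma~\ref{lem:zeros}(a), there are $O(N^rm^\eps/M)$ bad sets. All dependent $r$-sets are bad. Call a $D$-subset of $G$ \emph{tame} iff it has rank $r$ and all its independent $r$-subsets are good.

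We first reduce the problem to counting tame sets. Let $Z$ be the set of grid points on the hypersurface through an independent $r$-set that is not simple, so $|Z|=r+h$ with $h\ge1$. Suppose that $Z$ contains $b$ independent $r$-sets, $b'$ of which are bad, and $a$ tame sets. Adding a point of $Z$ to an independent $r$-subset gives a $D$-set of rank $r$. There are $hb$ such extensions, and each $D$-set arises at most $D$ times. At most $hb'$ of these $D$-sets are not tame. Thus $hb\le D(a+hb')$, whence $b\le D(a+b')$. Every subset of $Z$ of rank $r$ determines $Z$, so summation over $Z$ gives
\begin{equation}\label{eq:tame}
\eta N^r\ll N^rm^\eps/M+(\text{the number of tame sets}).
\end{equation}

Now let $A=\{p_1,\dots,p_D\}$ be tame. The $D\times D$ matrix $\mathbf A$ with rows $v(p_i)$ has rank $D-1$, so its kernel is spanned by a primitive integer vector $\mathbf f$. Since $\mathbf A\operatorname{adj}\mathbf A=0$, the $i$th column of the adjugate equals $c_i\mathbf f$ for an integer $c_i$. Up to sign, the entries of this column are the maximal minors belonging to $A\setminus\{p_i\}$. Therefore
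$$
|c_i|=w(A\setminus\{p_i\})\in S\cup\{0\},
$$
and $c_i\ne0$ iff $A\setminus\{p_i\}$ is independent. The identity $(\operatorname{adj}\mathbf A)\mathbf A=0$ gives $\sum_ic_iv(p_i)=0$.

Number the points so that $c_1,\dots,c_s$ are the nonzero coefficients. The relation is unique up to a factor, so $p_1,\dots,p_s$ form a circuit. The set $A\setminus\{p_s\}$ is general, and property (ii) gives $s\ge D-d+1$. Since $v_1=1$, we have $\sum_ic_i=0$, which leaves $O(|S|^{s-1})$ choices of the coefficients. For each choice there are at most $J_sN^{D-s}$ sets $A$. Together with \eqref{eq:tame}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider the $r$ equations in \eqref{eq:relation} that correspond to $v_2,\dots,v_D$, where $s\ge D-d+1$. At every solution counted by $J_s$, their Jacobian matrix with respect to the coordinates of the points has rank $r$. Indeed, a dependence among its rows would give a nonconstant $f\in V$ with $\nabla f(p_i)=0$ for all $i$, contrary to (iii).

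The $d$ columns belonging to $p_1$ are independent, because $x_1,\dots,x_d$ are among the $v_j$. They can thus be completed to a nonsingular $r\times r$ submatrix. There are $O(1)$ possibilities for its set of columns. For each of them, the coordinates outside this set can be chosen in at most $N^{s-1}m^{-(r-d)}$ ways, and Lemma~\ref{lem:zeros}(b) then leaves $O(1)$ solutions. Hence
$$
J_s\ll N^{s-1}m^{-(r-d)}.
$$
Since $\theta=(r-d)/D$, Lemma~\ref{lem:eta} with $M=m^\theta$ gives $\eta\ll m^{-\theta+\eps}$. The theorem now follows from Lemma~\ref{lem:facets} and the cases $j=r$ and $j=r-1$ of Lemma~\ref{lem:faces}.
\end{proof}

\begin{corollary}
On $d$-dimensional grids, $d\ge2$, the average cardinality of the minimal teaching sets tends to $2\binom{d+k}{k}-2$ for threshold functions of degree $k\ge2$. For separation by spheres and hyperplanes, where $V=\langle1,x_1,\dots,x_d,\sum x_i^2\rangle$, it tends to $2d+2$.
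\end{corollary}

\section{Minimal teaching sets in dimension two}\label{sec:plane}

In this section $G=E_m\times E_n$ with $m\le n$, and $V$ consists of all polynomials of degree at most $k$. Thus $D=\binom{k+2}2$ and $2r=k(k+3)$.

\subsection{Functions of degree at least two}

\begin{theorem}\label{th:plane}
For $k\ge2$, Theorem~\ref{th:main} holds with $\theta$ replaced by
$$
\theta_k=\min\Bigl(1,\ \frac32-\frac{k+3}D\Bigr).
$$
In particular, $\os_2(m,n)=10+O(m^{-2/3+\eps})$, $\os_3(m,n)=18+O(m^{-9/10+\eps})$, and
$$
\os_k(m,n)=k(k+3)+O(m^{-1+\eps})\qquad(k\ge4).
$$
\end{theorem}

\begin{proof}
We improve the bound on $J_s$ for $s\in\{D-1,D\}$. Write $p_i=(x_i,y_i)$. Equation \eqref{eq:relation} implies $\sum_ic_ix_i^j=0$ for $1\le j\le k$. The number of solutions $(x_1,\dots,x_s)\in E_m^s$ of this system is
$$
\int_{[0,1]^k}\prod_{i=1}^s\Gamma(c_i\alpha)\,d\alpha\le\int_{[0,1]^k}|\Gamma(\alpha)|^s\,d\alpha\ll m^{s/2+\eps}.
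$$
The first inequality is H\"older's, combined with the fact that multiplication by a nonzero integer preserves the measure on the torus. The second is Theorem~\ref{th:VMVT}, which applies because $s\le D\le k(k+1)$.

Fix the $x_i$. The $y_i$ satisfy the $\binom{k+1}2=D-k-1$ equations
$$
\sum_ic_ix_i^ay_i^{b+1}=0\qquad(a,b\ge0,\ a+b\le k-1).
$$
By (iv), their Jacobian matrix $\bigl((b+1)c_ix_i^ay_i^b\bigr)$ has rank $D-k-1$ at the solutions we count. Choosing a nonsingular submatrix and applying Lemma~\ref{lem:zeros}(b) as before, we get $O(n^{s-D+k+1})$ possibilities for the $y_i$. Since $n\ge m$ and $D\ge k+2$,
$$
\frac{J_s}{N^{s-1}}\ll m^{1-s/2+\eps}n^{k+2-D}\le m^{k+3-D-s/2+\eps}.
$$
Take $M=m^{\theta_k}$. As $\frac12<\theta_k\le\frac32-\frac{k+3}D$ and $s\le D$, we obtain
$$
M^{s-1}\frac{J_s}{N^{s-1}}\ll\frac1M\,m^{(\theta_k-1/2)D+k+3-D+\eps}\le\frac{m^\eps}M.
$$
Lemma~\ref{lem:eta} gives $\eta\ll m^{-\theta_k+\eps}$, and Lemmas~\ref{lem:facets} and~\ref{lem:faces} finish the proof.
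\end{proof}

\subsection{Functions of degree one}

Let $\Theta\in[\frac12,1]$ be the supremum of the real parts of the zeros of the Riemann zeta function. For square grids, sharper estimates of $F_q$ are known, both unconditionally and under the Riemann hypothesis (see~\cite{EMHM,HM}). For arbitrary rectangles, the error $O(mn^2)$ obtained in~\cite{HM} is what leads to the term $O(1/m)$ in~\cite{ABZ}.

\begin{theorem}\label{th:linear}
There is a constant $c>0$ such that, uniformly in $n\ge m$,
$$
\os_1(m,n)=\frac72+O\bigl(m^{-1}e^{-c\sqrt{\log m}}\bigr)
\qquad\text{and}\qquad
\os_1(m,n)=\frac72+O(m^{\Theta-2+\eps}).
$$
The second estimate becomes false if $\Theta$ is replaced by a smaller number.
\end{theorem}

The bound $\Theta\le7/8$ from the recent preprint~\cite{QRH} makes the error $O(m^{-9/8+\eps})$. None of our proofs relies on that preprint.

\begin{proof}
Let $\mu$ now denote the arithmetic M\"obius function and $\mathcal M(u)=\sum_{j\le u}\mu(j)$. We use the classical facts~\cite{Titchmarsh} that $\mathcal M(u)\ll ue^{-c\sqrt{\log u}}$ and $\sum_j\mu(j)/j=0$. Moreover, if $\Theta<\beta<1$, then $\mathcal M(u)\ll u^\beta$ and
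\begin{equation}\label{eq:zeta}
\zeta(z-1)/\zeta(z)\ll|\operatorname{Im}z|^{3/2-\beta+\eps}
\qquad(\operatorname{Re}z\ge\beta,\ |\operatorname{Im}z|\ge1).
\end{equation}
If $\Theta=1$, the second estimate of the theorem follows from the first, and the bounds involving $\beta$ are not needed. The constant $c$ may decrease from line to line.

Put $\psi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Summing an arithmetic progression gives
$$
A_u(x):=\sum_{i\in\ZZ}\max(0,x-u|i|)=\frac{x^2}u+u\,\psi(x/u).
$$
By M\"obius inversion, $F_q=\sum_j\mu(j)\bigl(A_{qj}(m)A_{qj}(n)-mn\bigr)$. Hence, for $q\in\{1,2\}$,
\begin{equation}\label{eq:Fq}
F_q=\frac{6m^2n^2}{\pi^2q^2}+n^2\Psi(m/q)+m^2\Psi(n/q)+\sum_j\mu(j)h(qj),
\end{equation}
where $\Psi(x)=\sum_j\mu(j)\psi(x/j)$ and $h(u)=u^2\psi(m/u)\psi(n/u)-mn$.

The function $u\mapsto u\psi(x/u)$ is continuous and piecewise smooth. It is bounded by $\min(u,x)$, and its derivative is $O(\min(x/u,x^2/u^2))$. Therefore $h'(u)\ll\min(n,mn^2/u^2)$. Also $h(u)=O(1/u)$ for fixed $m,n$ as $u\to\infty$. By partial summation, the last sum in \eqref{eq:Fq} is
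$$
\ll\int_1^\infty|\mathcal M(u)|\min(n,mn^2/u^2)\,du.
$$
Splitting the integral at $n^{1/4}$ bounds it by $O(mn^2e^{-c\sqrt{\log n}})$. Splitting it at $\sqrt{mn}$ bounds it by $O(n(mn)^{(1+\beta)/2})=O(m^\beta n^2)$.

Next, $\Psi(x)\ll xe^{-c\sqrt{\log x}}$: we bound the terms with $j\le\sqrt x$ trivially and sum the rest by parts, using $|\frac{d}{du}\psi(x/u)|\le x/u^2$. Evaluating $\sum_j\frac{\mu(j)}j(A_j(x)-x)$ in two ways, with $\varphi$ denoting Euler's function, we also find
\begin{equation}\label{eq:perron}
\frac{6x^2}{\pi^2}+\Psi(x)=2\sum_{1\le j<x}(x-j)\frac{\varphi(j)}j
=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=3}\frac{2\zeta(z-1)}{z(z-1)\zeta(z)}\,x^z\,dz.
\end{equation}
Since $\beta>\frac12$, estimate \eqref{eq:zeta} lets us move the line of integration to $\operatorname{Re}z=\beta$, where the integral converges absolutely. The only pole crossed is $z=2$, with residue $6x^2/\pi^2$. So $\Psi(x)\ll x^\beta$.

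Thus the last three terms of \eqref{eq:Fq} are both $O(mn^2e^{-c\sqrt{\log m}})$ and $O(m^\beta n^2)$. The two estimates follow, because Theorem~\ref{th:ABZ} gives
$$
\os_1(m,n)-\frac72=\frac{F_1-4F_2-14}{2(F_1+2)}.
$$

Conversely, suppose that this difference is $O(m^{\gamma-2})$ uniformly in $n\ge m$. For fixed $m$, the last two terms of \eqref{eq:Fq} are $o(n^2)$. Letting $n\to\infty$, we see that $\Lambda(x)=\Psi(x)-4\Psi(x/2)$ is $O(x^\gamma)$ at the positive integers. By \eqref{eq:perron}, $\Lambda$ is linear between consecutive integers, so this bound holds for all $x\ge1$. For $\operatorname{Re}z>2$, formula \eqref{eq:perron} also gives
$$
\int_1^\infty\Lambda(x)x^{-z-1}\,dx=(1-2^{2-z})\frac{2\zeta(z-1)}{z(z-1)\zeta(z)}.
$$
The left side is holomorphic for $\operatorname{Re}z>\gamma$. The right side has a pole at every zero of $\zeta$ in the strip $0<\operatorname{Re}z<1$, since $(1-2^{2-z})\zeta(z-1)\ne0$ there. Hence $\gamma\ge\Theta$.
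\end{proof}

\section{Special arrangements of hyperplanes}

In the arrangement of lines dual to the rectangular grid, the numbers of vertices, edges, and cells are asymptotically in the ratio $3:7:4$~\cite{ABZ}. For lines in general position the ratio is $1:2:1$. In the nonlinear case, the arrangement dual to the grid has asymptotically as many faces of each dimension as an arrangement in general position.

\begin{theorem}
Let $d\ge2$ and $D\ge d+2$. For $0\le j\le r$, the partition of $\mathbb{R}^D$ by the hyperplanes
$$
a_1v_1(x)+\dots+a_Dv_D(x)=0,\qquad x\in G,
$$
contains
$$
\phi_j(G)=2\binom rj\frac{N^r}{r!}\bigl(1+O(m^{-\theta+\eps})\bigr)
$$
cones of dimension $j+1$, where $\theta=1-(d+1)/D$. Up to a scalar factor, there are $\frac{N^r}{r!}(1+O(m^{-\theta+\eps}))$ nonzero polynomials in $V$ that vanish at $r$ independent grid points. All but a fraction $O(m^{-\theta+\eps})$ of them vanish at no other grid point. For plane curves of degree $k\ge2$, one may replace $\theta$ by $\theta_k$.
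\end{theorem}

\begin{proof}
Substitute into Lemma~\ref{lem:faces} the bounds on $\eta$ obtained in the proofs of Theorems~\ref{th:main} and~\ref{th:plane}. The polynomials in question correspond to the one-dimensional flats, so there are $\phi_0(G)/2$ of them. Exactly $\binom Nr-\eta N^r$ of these come from simple sets.
\end{proof}

\end{document}
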